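# Randomized $1-1/e$ and $0.45$ Approximations for Maximum Transportation with Permutable Supply Vector and Capacitated Star Packing

Claude

*Autonomous unpublished manuscript*

**Abstract.** For non-negative weights, we give a randomized $(1-1/e)$-approximation for maximum transportation with permutable supply vector, and a deterministic $(1-1/e-\varepsilon)$-approximation for every fixed $\varepsilon>0$. The previous ratio was $\frac12$, and no deterministic polynomial algorithm attains a constant above $1-1/e$ unless P = NP. For capacitated star packing in general graphs with non-negative weights, a randomized algorithm raises the known ratio from $\frac13$ to $0.45$.

**Key Words.** Transportation problem, Star packing, Approximation algorithm, Submodular function.

## 1. Introduction

In the MAXIMUM TRANSPORTATION PROBLEM WITH PERMUTABLE SUPPLY VECTOR (TPS), the sizes of the facilities are known but their sites have yet to be chosen. We are given a complete bipartite graph $G=(V_1,V_2,E)$ with $|V_1|=p$ and weights $w:E\to\mathbb R_+$. We are also given integer *supplies* $a_1\ge\dots\ge a_p\ge0$ and integer *demands* $b_j\ge 0$, $j\in V_2$, with $\sum_i a_i=\sum_j b_j>0$. A solution assigns the supplies bijectively to $V_1$ and then ships them so that all demands are met. The objective is to maximize $\sum w_{vj}x_{vj}$, where $x_{vj}$ is the amount shipped from $v$ to $j$.

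With unit demands, an integer solution is a family of vertex-disjoint stars centered in $V_1$. The supplies are then the *sizes* of the stars, that is, their numbers of leaves. This case is called MAXIMUM CAPACITATED STAR PACKING IN BIPARTITE GRAPHS.

In MAXIMUM CAPACITATED STAR PACKING, any vertex may serve as a center or as a leaf. Here $G=(V,E)$ is a complete graph with non-negative weights, and the sizes $c_1\ge\dots\ge c_p$ satisfy $\sum_i(c_i+1)=|V|$. We seek vertex-disjoint stars of these sizes with maximum total weight.

Throughout, $w(OPT)$ is the optimal value, and the ratio of a randomized algorithm refers to its expected weight.

*Previous Work.* The complexity of transportation with a permutable vector was studied by Meusel and Burkard [13] and by Hujter, Klinz, and Woeginger [10]. Arkin, Hassin, Rubinstein, and Sviridenko [2] obtained the ratio $\frac12$ for TPS by a greedy algorithm, and ratios approaching $\frac12$ by local search. For star packing in general graphs they obtained $\frac13$, and $\frac12$ under the triangle inequality. We know of no later improvement of these bounds for unrestricted sizes.

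As noted in [2], results of Wolsey [15] give $1-1/e$ when all demands are 1 and all nonzero supplies are equal. An example in [2] shows that, in a general graph with unequal sizes, the value of a set of permitted centers need not be submodular. One can instead view a solution of TPS as a matching of supplies to sites, but the submodular matching algorithm of Lee, Sviridenko, and Vondrák [12] guarantees only $\frac12-\varepsilon$. Set packing algorithms, such as that of Thiery and Ward [14], do well on very small stars, but their ratios tend to zero as the sizes grow. Kutiel and Rawitz [11] give a $\frac12$-approximation for carpool matching, a star packing problem in which each capacity is tied to a vertex in advance.

The closest work in method is that of Asadpour, Niazadeh, Saberi, and Shameli [3] on ranking products. They let a product occupy several positions, count only its best position, and optimize over one matroid. We borrow this idea. Their theorem concerns sums of functions of the prefixes of a permutation, and the TPS objective is not of that form (Remark 6).

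*Our Results.* All weights are non-negative, and all algorithms run in polynomial time. We show the following.

- TPS, with supplies and demands written in binary, has a randomized $(1-1/e)$-approximation. For every fixed $\varepsilon>0$ it has a deterministic $(1-1/e-\varepsilon)$-approximation. Both ratios increase by $a_p/(e\,a_1)$ when the smallest supply is positive (Theorem 8).
- Unless P = NP, no deterministic algorithm has a constant ratio above $1-1/e\approx0.632$, even with unit demands, 0/1 weights, and two distinct supplies. The same limit holds for star packing in general graphs (Theorem 7).
- MAXIMUM CAPACITATED STAR PACKING in general graphs has a randomized $0.45$-approximation (Theorem 12).

The first two results determine the approximation threshold of TPS, assuming P $\ne$ NP. The algorithms come from a lossless reduction to submodular maximization over a partition matroid, to which we apply [5] and [7]. The hardness bound is a consequence of Feige's theorem [9]. The third result uses linear programming, and its running time has a very large constant exponent.

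## 2. Star Packing in Bipartite Graphs

We begin with unit demands and treat arbitrary demands in Section 3. The sizes are $c_1\ge\dots\ge c_p\ge 0$, with $c_1>0$ and $|V_2|=\sum_i c_i$.

### 2.1. *A Submodular Formulation.*

For $z\in\mathbb Z_+^{V_1}$ define

$$F(z)=\max\Big\{\sum_{v,j}w_{vj}x_{vj}\ :\ \sum_j x_{vj}\le z_v\ (v\in V_1),\ \ \sum_v x_{vj}\le1\ (j\in V_2),\ \ x\ge0\Big\}.\tag{1}$$

The function $F$ is non-decreasing, and an integer optimal solution of (1) can be computed in polynomial time [1].

Call $z$ a *placement* if it is a permutation of $(c_1,\dots,c_p)$. For a placement, any integer solution of (1) extends to a star packing without loss of weight, because $G$ is complete and $w\ge0$. Hence $w(OPT)$ is the maximum of $F$ over all placements.

We write $\vee$ and $\wedge$ for the coordinatewise maximum and minimum. The next lemma is a form of the classical fact that suppliers are substitutes (Shapley [16]). We include a proof.

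**LEMMA 1.** *For all $z,z'\in\mathbb Z_+^{V_1}$, $F(z\vee z')+F(z\wedge z')\le F(z)+F(z')$.*

PROOF. For $\alpha\in\mathbb R_+^{V_1}$ let $h_j(\alpha)=\max\{0,\max_v(w_{vj}-\alpha_v)\}$. By linear programming duality,

$$F(z)=\min_{\alpha\ge0}\Big\{z\cdot\alpha+\sum_{j\in V_2}h_j(\alpha)\Big\}.\tag{2}$$

Let $\alpha$ and $\alpha'$ attain the minimum for $z$ and $z'$, respectively. The rearrangement inequality, applied in each coordinate, gives

$$(z\vee z')\cdot(\alpha\wedge\alpha')+(z\wedge z')\cdot(\alpha\vee\alpha')\le z\cdot\alpha+z'\cdot\alpha'.$$

Also, $h_j(\alpha\wedge\alpha')=\max\{h_j(\alpha),h_j(\alpha')\}$ and $h_j(\alpha\vee\alpha')\le\min\{h_j(\alpha),h_j(\alpha')\}$. Therefore

$$h_j(\alpha\wedge\alpha')+h_j(\alpha\vee\alpha')\le h_j(\alpha)+h_j(\alpha').$$

Now use $\alpha\wedge\alpha'$ in (2) to bound $F(z\vee z')$, use $\alpha\vee\alpha'$ to bound $F(z\wedge z')$, and add the two bounds. □

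Let $U=\{1,\dots,p\}\times V_1$, where the pair $(i,v)$ stands for sending facility $i$ to site $v$. A set $A\subseteq U$ is *admissible* if every index $i$ occurs in at most one of its pairs. The admissible sets are the independent sets of a partition matroid.

An admissible set may send several facilities to one site, but only the largest of them will count. For every $A\subseteq U$ put

$$z_v(A)=\max\big(\{c_p\}\cup\{c_i:(i,v)\in A\}\big),\qquad f(A)=F(z(A)).$$

**LEMMA 2.** *The function $f$ is non-decreasing and submodular.*

PROOF. Both $z(\cdot)$ and $F$ are non-decreasing, and hence so is $f$. For $A,B\subseteq U$ we have $z(A\cup B)=z(A)\vee z(B)$ and $z(A\cap B)\le z(A)\wedge z(B)$. By the monotonicity of $F$ and Lemma 1,

$$f(A\cup B)+f(A\cap B)\le F(z(A)\vee z(B))+F(z(A)\wedge z(B))\le f(A)+f(B).\qquad\square$$

**LEMMA 3.** *Given an admissible set $A$, a placement $z\ge z(A)$ can be found in polynomial time. Moreover, the maximum of $f$ over admissible sets equals $w(OPT)$.*

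PROOF. Every site that occurs in $A$ keeps the smallest index paired with it. These indices are distinct because $A$ is admissible, and each such site $v$ receives exactly $z_v(A)$. Match the remaining indices to the remaining sites arbitrarily. Each remaining site $v$ receives at least $c_p=z_v(A)$.

It follows that $f(A)\le F(z)\le w(OPT)$. Conversely, the $p$ pairs of an optimal solution form an admissible set of value $w(OPT)$. □

### 2.2. *The Algorithm.*

We use two known algorithms as subroutines. Part (a) below is due to Calinescu, Chekuri, Pál, and Vondrák [7], and part (b) to Buchbinder and Feldman [5].

**THEOREM 4** ([7], [5]). *Let $g$ be a non-decreasing submodular function with $g(\emptyset)=0$ on the ground set of a matroid, with value and independence oracles given. Let $g^*$ be the maximum of $g$ over independent sets.*

(a) *A randomized polynomial algorithm finds an independent set $A$ with $\mathbb E[g(A)]\ge(1-1/e)g^*$.*

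(b) *For every fixed $\varepsilon>0$, a deterministic polynomial algorithm finds an independent set $A$ with $g(A)\ge(1-1/e-\varepsilon)g^*$.*

```
Place
  input
    A weighted bipartite graph G and integers c_1 ≥ ... ≥ c_p.
  returns
    Vertex-disjoint stars of sizes c_1, ..., c_p.
  begin
    Apply Theorem 4 to g = f − f(∅) to get an admissible set A.
    Find a placement z ≥ z(A) by Lemma 3.
    Compute an integer optimal solution of (1) for z.
    return its extension to a star packing.
  end Place
```

**Fig. 1.** Algorithm Place.

**THEOREM 5.** *Let $\rho=c_p/c_1$. With subroutine* (a), *algorithm Place (Figure 1) is a randomized $(1-(1-\rho)/e)$-approximation for* MAXIMUM CAPACITATED STAR PACKING IN BIPARTITE GRAPHS. *With subroutine* (b) *and any fixed $\varepsilon>0$, it is a deterministic $(1-(1-\rho)/e-\varepsilon)$-approximation.*

PROOF. The ground set has $p^2$ elements, and each evaluation of $f$ is one flow computation. Thus the running time is polynomial. Theorem 4 applies by Lemma 2, and $g^*=w(OPT)-f(\emptyset)$ by Lemma 3. The returned packing $APX$ has weight at least $F(z)\ge f(A)$. With subroutine (a), therefore,

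$$\mathbb E[w(APX)]\ge f(\emptyset)+\Big(1-\frac1e\Big)g^*=\Big(1-\frac1e\Big)w(OPT)+\frac{f(\emptyset)}e .$$

Let $x^*$ be the flow of an optimal solution. The flow $\rho x^*$ ships at most $\rho c_1=c_p$ from each site, so it is feasible in (1) for $z(\emptyset)$. Hence $f(\emptyset)\ge\rho\,w(OPT)$, which proves the first claim. Subroutine (b) loses at most a further $\varepsilon g^*\le\varepsilon\,w(OPT)$. □

**REMARK 6.** List the sites in decreasing order of the sizes they receive. The objectives in [3] are sums of terms, each depending on one prefix of this list, regarded as a set. For such an objective with $p=4$, exchanging the first two sites and exchanging the last two have additive effects.

This fails for star packing. Take $c=(3,2,1,0)$, join two sites $u,v$ to the same three vertices of $V_2$ by edges of weight 1, and give all other edges weight 0. For $(z_u,z_v)=(3,1),(3,0),(2,1),(2,0)$ the values are $3,3,3,2$. Lemma 1 is what allows us to dispense with a decomposition into prefixes.

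### 2.3. *Tightness.*

In MAXIMUM $k$-COVER one chooses $k$ of $m$ given sets so as to cover as many elements as possible. Feige [9] proved that, for every $\varepsilon>0$, this problem has no polynomial $(1-1/e+\varepsilon)$-approximation unless P = NP.

**THEOREM 7.** *Let $\varepsilon>0$. Unless* P = NP, *neither the bipartite nor the general version of* MAXIMUM CAPACITATED STAR PACKING *has a deterministic polynomial $(1-1/e+\varepsilon)$-approximation. This holds even with 0/1 weights and two distinct positive sizes.*

PROOF. Take a covering instance with $m\ge k$ sets, $n$ elements, and optimal value $t^*\ge1$. Put $M=\lceil2m^2/\varepsilon\rceil$. Prescribe $k$ stars of size $Mn$ and $m-k$ stars of size 1.

Let $V_1$ consist of the $m$ sets. Let $V_2$ contain $M$ copies of every element, together with enough dummy vertices to make $|V_2|=kMn+m-k$. An edge from a set to a copy of one of its elements has weight 1, and every other edge has weight 0. For the general version, also add edges of weight 0 inside $V_1$ and inside $V_2$.

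An optimal cover gives a packing of weight at least $Mt^*$. Conversely, consider a packing of weight $W$. A star that has size 1 or is centered in $V_2$ weighs at most $m$, so all such stars together weigh at most $m^2$. The other stars are centered at no more than $k$ sets, and these sets cover at least $(W-m^2)/M$ elements. If $W\ge(1-1/e+\varepsilon)Mt^*$, they cover at least $(1-1/e+\varepsilon/2)t^*$ elements. The claim follows from Feige's theorem. □

Feige's proof is a gap reduction, so a randomized algorithm with this ratio would imply NP $\subseteq$ BPP.

## 3. Maximum Transportation with Permutable Supply

Splitting the demands into units would take only pseudopolynomial time, rather than polynomial time. Algorithm Place does not need this step, since its ground set does not depend on the demands.

**THEOREM 8.** *Consider* TPS *with non-negative weights and with supplies and demands written in binary, and let $\rho=a_p/a_1$. There is a randomized polynomial algorithm with ratio*

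$$1-\frac{1-\rho}{e}\ \ge\ 1-\frac1e .$$

*For every fixed $\varepsilon>0$ there is a deterministic polynomial algorithm with ratio $1-(1-\rho)/e-\varepsilon$. Unless* P = NP, *no deterministic polynomial algorithm has ratio $1-1/e+\varepsilon$ on all instances.*

PROOF. Put $c_i=a_i$, and replace the constraint $\sum_v x_{vj}\le1$ in (1) by $\sum_v x_{vj}\le b_j$. In (2), the term $h_j$ is then multiplied by $b_j\ge0$. This does not affect the proof of Lemma 1, so Lemmas 1 and 2 remain valid.

An integer optimal solution of the new program (1) is found by one minimum cost flow computation, in time polynomial in the binary length of the data [1]. For a placement, the unused supply and the unmet demand have equal totals. To complete the flow, repeatedly choose a site with unused supply and a vertex with unmet demand, and ship as much as possible between them. This takes at most $|V_1|+|V_2|$ steps and does not decrease the weight.

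The proofs of Lemma 3 and Theorem 5 now apply unchanged. The last assertion follows from Theorem 7. □

## 4. Star Packing in General Graphs

In a general graph, a vertex that becomes a center is no longer available as a leaf. The monotonicity used in Lemma 2 is therefore lost, and we round a linear program instead.

Let $n=|V|$. A *partial packing* is a family of vertex-disjoint stars with distinct labels from $\{1,\dots,p\}$, in which the star labeled $i$ has at most $c_i$ leaves. Since $\sum_i(c_i+1)=n$, the unused vertices suffice to complete it to a feasible solution of at least the same weight.

### 4.1. *Linear Relaxation.*

Independent rounding may request too many large stars. We guard against this by fixing the first few centers and holding a block of sizes in reserve. A related combination of enumeration, shifting of sorted capacities, and concentration is used by Fairstein et al. [8] for multiple knapsacks.

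Define the constants

$$\delta=10^{-4},\qquad L=\lceil\delta^{-1}\ln(3\delta^{-3})\rceil,\qquad K=L/\delta .$$

A *guess* consists of an integer $k$ with $0\le k\le\min\{K,p\}$ and distinct vertices $r_1,\dots,r_k$. An index $i\in\{1,\dots,p\}$ is *fixed* if $i\le k$, *free* if $i>k+L$, and *reserved* otherwise. Let $I$ be the set of fixed and free indices.

For $i\in I$, the variable $y_{iu}\ge0$ indicates that star $i$ is centered at $u$. For $v\ne u$, the variable $x_{iuv}\ge0$ indicates that, in addition, $v$ is one of its leaves. Write $y_u=\sum_{i\in I}y_{iu}$ and $x_{uv}=\sum_{i\in I}x_{iuv}$. The program $LP$ maximizes $\sum_{(u,v)}w_{uv}x_{uv}$, summed over ordered pairs, subject to

$$\sum_u y_{iu}\le1-\delta\quad(i\in I),\qquad y_{iu}=0\quad(i\le k,\ u\ne r_i),\tag{3}$$

$$x_{iuv}\le y_{iu}\quad(i\in I,\ u\ne v),\qquad \sum_{v\neq u} x_{iuv}\le c_i\,y_{iu}\quad(i\in I,\ u\in V),\tag{4}$$

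$$y_v+\sum_{u\ne v}x_{uv}\le1-\delta\quad(v\in V).\tag{5}$$

**LEMMA 9.** *For some guess, the value of $LP$ is at least $(1-\delta)^2w(OPT)$.*

PROOF. If $p\le K$, take $k=p$. Otherwise, divide $\{1,\dots,K\}$ into $1/\delta$ blocks of $L$ consecutive indices. For one block, say $\{k+1,\dots,k+L\}$, the corresponding stars of $OPT$ weigh at most $\delta\,w(OPT)$ in total.

In both cases let $r_1,\dots,r_k$ be the first $k$ centers of $OPT$. The incidence vector of the optimal stars with indices in $I$, multiplied by $1-\delta$, satisfies (3)–(5) and has the required value. □

### 4.2. *Rounding.*

Fix a guess and a feasible solution of $LP$. For $0<y<1$ define

$$T(y)=-\frac{\ln(1-y)}y=1+\frac y2+\frac{y^2}3+\cdots,\qquad \pi(y)=\min\Big\{1,\frac1{40y}\Big\},$$

and let $\pi(0)=1$. Each vertex $u$ with $y_u>0$ makes the following three choices, independently of one another and of the other vertices.

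1. It draws a *time* $\tau_u$ from the exponential distribution with rate $y_u$.
2. It draws an index $i_u$, equal to $i$ with probability $y_{iu}/y_u$. Given $i_u=i$, it draws a set $X_u\subseteq V\setminus\{u\}$ of at most $c_i$ vertices that contains each $v$ with probability $x_{iuv}/y_{iu}$.
3. It becomes *protected* with probability $\pi(y_u)$.

To draw $X_u$, place disjoint half-open intervals of lengths $x_{iuv}/y_{iu}\le 1$ in $[0,c_i)$, which is possible by (4). Choose $\theta$ uniformly in $[0,1)$, and take the vertices whose intervals meet $\theta+\mathbb Z$. Note that $\Pr[v\in X_u]=x_{uv}/y_u$.

The vertex $u$ is a *candidate* if $\tau_u\le T(y_u)$, an event of probability exactly $y_u$. A vertex with $y_u=0$ is protected, has $\tau_u=\infty$ and $X_u=\emptyset$, and is never a candidate.

A candidate $u$ *claims* the vertices of $X_u$ at time $\tau_u$. A candidate is *opened* if it is protected, or if no candidate claims it before its own time. The pair $(u,v)$ is *selected* if $u$ is opened, $v$ is not opened, and $u$ is the first candidate to claim $v$. The selected pairs form vertex-disjoint stars, and the star centered at $u$ has at most $c_{i_u}$ leaves.

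Exponential clocks are a known rounding device; see Buchbinder, Naor, and Schwartz [6]. Without protection, the argument below would give the constant $(1-e^{-2})/2\approx0.432$, familiar from random-order contention resolution for matchings (Brubach et al. [4]). Protection favors vertices that are rarely centers, and so costs little to the edges that use them as leaves.

**LEMMA 10.** *Each pair $(u,v)$ is selected with probability at least $0.4504\,x_{uv}$.*

PROOF. Assume $x_{uv}>0$, and write $\pi_u=\pi(y_u)$ and $\pi_v=\pi(y_v)$. Condition on $\tau_u=t\le T(y_u)$, on $v\in X_u$, and on which of $u,v$ are protected. Let $B=\{v\}$ if $u$ is protected, and $B=\{u,v\}$ otherwise. Consider two events:

(i) No vertex $s\notin\{u,v\}$ has both $\tau_s\le t$ and $X_s\cap B\ne\emptyset$.

(ii) If $v$ is protected, it is not a candidate; if $v$ is unprotected, then $\tau_v>t$.

Suppose that both hold. By (ii), $v$ makes no claim up to time $t$. By (i), $u$ is therefore opened and is the first to claim $v$. The vertex $v$ is not opened, since it is either not a candidate, or unprotected and claimed before $\tau_v$. Thus $(u,v)$ is selected.

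For $s\notin\{u,v\}$ with $y_s>0$, let $m_s=y_s\Pr[X_s\cap B\ne\emptyset]$. Then $m_s\le y_s$ and $m_s\le\sum_{b\in B}x_{sb}$. The vertex $s$ violates (i) with probability

$$\frac{m_s}{y_s}\,(1-e^{-y_st})\le1-e^{-m_st},$$

where we used the concavity of $m\mapsto1-e^{-mt}$. By independence and (5), event (i) has probability at least $\prod_{b\in B}e^{-(1-y_b)t}$.

Event (ii) is independent of (i). Its probability is $1-y_v$ if $v$ is protected, and $e^{-y_vt}$ otherwise. Averaging over the protection of $u$ and $v$, the conditional probability of selection is at least

$$\big[\pi_u+(1-\pi_u)e^{-(1-y_u)t}\big]\cdot\big[\pi_v(1-y_v)e^{-(1-y_v)t}+(1-\pi_v)e^{-t}\big].$$

The second factor is at least $(1-\pi_vy_v)e^{-t}\ge\frac{39}{40}e^{-t}$. Multiply by $\Pr[v\in X_u]=x_{uv}/y_u$ and by the density $y_ue^{-y_ut}$, and integrate over $0\le t\le T(y_u)$. This gives

$$\Pr[(u,v)\text{ is selected}]\ge\tfrac{39}{40}\,D(y_u)\,x_{uv},\tag{6}$$

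where $D(y)=\pi(y)P(y)+(1-\pi(y))Q(y)$ and

$$P(y)=\int_0^{T(y)}e^{-(1+y)t}\,dt,\qquad Q(y)=\int_0^{T(y)}e^{-2t}\,dt .$$

Since $\frac{39}{40}\cdot0.462>0.4504$, it remains to show that $D(y)\ge0.462$ for $0<y<1$.

If $y\ge\frac12$, then $T(y)\ge\ln4$, and so $D(y)\ge Q(y)\ge\frac{15}{32}>0.462$.

Now let $y<\frac12$. Comparing power series term by term gives $T(y)\ge1-\ln(1-y/2)$, that is, $e^{-T(y)}\le(1-y/2)/e$. Hence

$$Q(y)\ge\frac{1-e^{-2}}2+\frac{e^{-2}}2\,y\Big(1-\frac y4\Big)\ge0.4323+0.059y .$$

Using also $e^{-yT(y)}=1-y$, we get

$$P(y)\ge\frac{1-(1-y)(1-y/2)/e}{1+y}\ge\frac{0.632+0.551y-0.184y^2}{1+y}\ge0.632-0.116y .$$

The last inequality is equivalent to $0.035y\ge0.068y^2$, which holds for $y<\frac12$.

If $y\le\frac1{40}$, then $D(y)=P(y)>0.62$. Otherwise $\pi(y)=1/(40y)$, and

$$\begin{aligned}
D(y)&\ge0.4323+0.059y+\frac{0.1997-0.175y}{40y}\\
&\ge0.4279+0.059y+\frac{0.00499}y\\
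&\ge0.4279+2\sqrt{0.059\cdot0.00499}\ >\ 0.462 .\qquad\square
\end{aligned}$$

### 4.3. *Assigning the Sizes.*

Several candidates may have drawn the same free index. For $1\le j\le p-k-L$, let $N_j$ be the number of candidates whose index lies in $\{k+L+1,\dots,k+L+j\}$. An *overflow* occurs if $N_j>L+j$ for some $j$.

**LEMMA 11.** *If there is no overflow, the selected stars can be labeled, in polynomial time, to form a partial packing. For each pair $(u,v)$, the probability that it is selected and an overflow occurs is at most $\delta x_{uv}$.*

PROOF. By (3), a fixed index $i$ can be drawn only by $r_i$. A candidate that draws a fixed index keeps it as its label.

Sort the candidates with free indices by non-decreasing index, and give the $\ell$th of them the label $k+\ell$. If its index is $k+L+j$, then $\ell\le N_j\le L+j$. Its label is therefore at most its index, and $c_{k+\ell}\ge c_{k+L+j}$. All labels are distinct, so the first claim follows.

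Let $N'_j$ be the count $N_j$ with the vertex $u$ left out. A vertex $s$ is a candidate with index $i$ with probability $y_{is}$. By (3), $N'_j$ is a sum of independent 0/1 variables with total mean at most $(1-\delta)j$. Since $e^\delta-1\le\delta+\frac23\delta^2$,

$$\mathbb E\big[e^{\delta N'_j}\big]\le e^{(e^\delta-1)(1-\delta)j}\le e^{(\delta-\delta^2/3)j}.$$

An overflow implies that $N'_j\ge L+j$ for some $j$. By Markov's inequality, the probability of the latter event is at most

$$\sum_{j\ge1}e^{-\delta L-\delta^2j/3}\le3\delta^{-2}e^{-\delta L}\le\delta .$$

This event is independent of the choices made by $u$. Selection of $(u,v)$ requires that $u$ be a candidate with $v\in X_u$, which has probability $x_{uv}$. The second claim follows. □

```
Clocks
  input
    A weighted complete graph G and integers c_1 ≥ ... ≥ c_p.
  returns
    Vertex-disjoint stars of sizes c_1, ..., c_p.
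  begin
    for every guess (k, r_1, ..., r_k)
      Solve LP and round its solution as in Section 4.2.
      if there is an overflow
        Take the empty partial packing.
      else
        Label the selected stars by Lemma 11.
      end if
      Complete the partial packing.
    return the heaviest packing found.
  end Clocks
```

**Fig. 2.** Algorithm Clocks.

**THEOREM 12.** *Algorithm Clocks (Figure 2) is a randomized polynomial $0.45$-approximation for* MAXIMUM CAPACITATED STAR PACKING *in general graphs with non-negative weights.*

PROOF. There are at most $(K+1)n^K$ guesses, and each $LP$ has polynomial size. Consider the guess of Lemma 9. By Lemmas 10 and 11, the expected weight of the packing built for it is at least

$$(0.4504-\delta)\sum_{(u,v)}w_{uv}x_{uv}\ge0.4503\,(1-\delta)^2\,w(OPT)\ge0.4502\,w(OPT).$$

It remains to account for finite precision. The rounding depends on polynomially many comparisons. Each compares a variable of density at most 1 with a constant or with an independent variable. Polynomially many bits therefore suffice to reproduce all of them with probability at least $1-10^{-4}$. With ties broken arbitrarily, the output is always feasible. Its expected weight decreases by at most $10^{-4}w(OPT)$, which leaves the ratio above $0.45$. □

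**REMARK 13.** The constant $K$ has not been optimized, and Clocks is not intended for practical use. For general graphs, the gap between $0.45$ and the limit $1-1/e$ of Theorem 7 remains open. Theorem 12 does not improve the ratio $\frac12$ obtained in [2] for metric weights.
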